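# Spectral statistics for a queue driven by the difference of two Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study Lindley's queueing recursion $Q\mapsto(Q+H)_+$ for $n$-dimensional Hermitian matrices, where $(\cdot)_+$ replaces negative eigenvalues by zero. The increment $H=a_1W_1-a_2W_2$ is a weighted difference of independent complex Wishart matrices with $n_1,n_2\ge1$ degrees of freedom. A unitarily invariant stationary law exists exactly when $n_1a_1<n_2a_2$, and it is then unique. For $n_1=n_2=1$ we determine it in every dimension: $Q+a_1W_1$ is a Wishart matrix with $n$ degrees of freedom, and the eigenvalues of $Q$ form an explicit determinantal process. For $n_1=n_2=m$, fixed weights and large $n$, this Wishart law has a sharp threshold at $\kappa_c=(\sqrt{a_2}-\sqrt{a_1})/(\sqrt{a_2}+\sqrt{a_1})$. Its total variation error is exponentially small if $m/n\le\kappa<\kappa_c$, and tends to one if $m/n\to\kappa\in(\kappa_c,\infty)$. Finally, for any fixed $n_1,n_2$ and fixed weights in the stable range, we obtain the limiting spectral density of $Q/n$. It diverges at the origin as $x^{-n_2/(n_1+n_2)}$.

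## 1. Introduction

Matrix versions of classical random recursions have received much attention in recent years. Examples include the matrix Dufresne identity and the associated Burke-type properties [1, 2], the matrix Kesten recursion [3, 4], and matrix perpetuities [5]. These models are multiplicative, and their solvable cases lead to laws such as the inverse Wishart distribution. The basic additive recursion is Lindley's [6], which gives the waiting time in a queue as $Q_k=\max(Q_{k-1}+H_k,0)$. Scalar queues in series are closely connected with random matrix eigenvalues [7, 8], and vector recursions with a coordinatewise maximum have been studied [9]. In both settings the operations commute.

The increment $H_k$ is a service time minus an interarrival time. In the M/M/1 and Erlang queues it is therefore a weighted difference of two gamma variables. Kumar and Sai Charan [10] studied the matrix generalization of this variable, the weighted difference of two complex Wishart matrices. They derived its joint eigenvalue density, its probability of being positive definite, and its asymptotic spectral density. Here we ask what the stationary state is when this matrix drives Lindley's recursion and the positive part is taken spectrally. To our knowledge, this question has not been considered. The usual representation of the waiting time as the maximum of a random walk is unavailable, because the positive part of a matrix is not a maximum in the positive semidefinite order.

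Nevertheless, the matrix M/M/1 queue, with $n_1=n_2=1$, is exactly solvable in every dimension. The reason is a lack-of-memory identity for the *spectrum* of a Wishart perturbation. For equal ranks $n_1=n_2=m$, the same identity applies outside an exceptional event, which is controlled by a positivity probability of the kind computed in [10]. This produces the threshold in $m/n$. For arbitrary fixed ranks we use a different argument, valid as $n\to\infty$, in which the discarded eigenvalues are outliers.

The paper is arranged as follows. Section 2 defines the stationary state. In section 3 we prove the lack-of-memory identity and solve the case $n_1=n_2=1$. Section 4 gives the correlation functions and a Burke property for that case. The threshold for equal ranks is established in section 5, and the asymptotic spectral density for fixed ranks in section 6. Section 7 concludes. Two appendices contain the technical estimates.

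## 2. Stationary state of the recursion

Let $G_j$, $j=1,2$, be independent $n\times n_j$ complex Ginibre matrices with densities $\pi^{-nn_j}e^{-\operatorname{tr}G_jG_j^\dagger}$. The law of $W_j=G_jG_j^\dagger$ is denoted by $\mathcal{CW}_n(n_j)$. We allow all $n_j\ge1$, including the singular cases $n_j<n$. For $a_1,a_2>0$, put

$$A=a_1W_1,\qquad B=a_2W_2,\qquad H=A-B,\qquad \gamma=n_2a_2-n_1a_1 .$$

Then $\langle H\rangle=-\gamma\mathbb 1_n$, where brackets denote expectation. With independent copies $H_k=A_k-B_k$, the recursion is

$$S_k=Q_{k-1}+A_k,\qquad X_k=S_k-B_k,\qquad Q_k=(X_k)_+ . \tag{1}$$

Here $Q_0\ge0$, and $X=X_+-X_-$ is the decomposition into positive and negative parts. For $n=1$, $Q_k$ is a waiting time and $S_k$ a sojourn time. Note that $X_k$ has at most $n_2$ negative eigenvalues.

We write $\lambda(X)$ for the vector of eigenvalues in increasing order. Since $A_k$ and $B_k$ are unitarily invariant, each operation in (1) induces a Markov transition on spectra.

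We have $\operatorname{tr}Q_k\ge\max(\operatorname{tr}Q_{k-1}+\operatorname{tr}H_k,0)$. If $\gamma\le0$, the trace thus dominates a scalar Lindley chain with nonnegative drift. That chain tends to infinity in probability, so there is no stationary law. From now on we assume $\gamma>0$. Appendix A proves the following.

*The recursion (1) has a unique unitarily invariant stationary law. From any initial matrix, the spectrum of $Q_k$ converges in distribution to the stationary spectrum.*

We denote a matrix with this law by $Q$, and set $S=Q+A$ with $A$ independent of $Q$.

We also need estimates that are uniform in the dimension. Fix $a_1,a_2,C_0$, and suppose that

$$N:=n_1+n_2\le C_0n,\qquad \gamma\ge N/C_0 . \tag{2}$$

Below, $C$ and $b$ denote positive constants that do not depend on $n,n_1,n_2$ and may change from line to line. Appendix A shows that

$$\langle\operatorname{tr}e^{bQ/n}\rangle\le Cn . \tag{3}$$

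It also shows that, if $\langle\operatorname{tr}Q_0^2\rangle=O(n^3)$, then for each $K\ge1$ there is a coupling with

$$\big\langle\|\lambda(Q_K)-\lambda(Q)\|_1\big\rangle\le \frac{Cn^2(n+\log K)}{NK}. \tag{4}$$

Finally, if $\mu_n$ is the empirical spectral measure of $Q/n$ and $f$ is 1-Lipschitz, then

$$\big\langle\,|\mu_n(f)-\langle\mu_n(f)\rangle|\,\big\rangle\le Cn^{-1/3}. \tag{5}$$

By (3) and (5), every sequence of dimensions has a subsequence along which $\mu_n$ converges weakly, in probability, to a nonrandom probability measure.

## 3. Joint eigenvalue density for the matrix M/M/1 queue

In sections 3–5 we take $n_1=n_2=m$, so that $a_1<a_2$, and we define

$$\rho=\frac{a_1}{a_2},\qquad \frac1c=\frac1{a_1}-\frac1{a_2}.$$

The first two subsections apply to every $m\le n$. In the third we set $m=1$.

### 3.1. Lack of memory of the spectrum

Let $X$ be a fixed Hermitian matrix with eigenvalues $\nu_1<\dots<\nu_n$, and let $v$ be a standard complex Gaussian vector. For $a>0$, the ordered eigenvalues of $X+avv^\dagger$ have the known density [11, section 5]

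$$a^{-n}\frac{\Delta(x)}{\Delta(\nu)}\,e^{-\sum_i(x_i-\nu_i)/a}\,\det[\mathbf 1(x_i>\nu_j)]_{i,j=1}^n . \tag{6}$$

Here $\Delta$ is the Vandermonde determinant. Almost everywhere, the last determinant equals the indicator of $\nu_1<x_1<\dots<\nu_n<x_n$, a relation we write as $\nu\prec x$. Composing $m$ such kernels by Andréief's formula, we find that $\lambda(X+A)$ has density

$$a_1^{-nm}\frac{\Delta(x)}{\Delta(\nu)}\,e^{-\sum_i(x_i-\nu_i)/a_1}\det\left[\frac{(x_i-\nu_j)^{m-1}}{(m-1)!}\mathbf 1(x_i>\nu_j)\right]_{i,j=1}^n. \tag{7}$$

Suppose that $X$ is nonsingular with exactly $m$ negative eigenvalues, and restrict (7) to $x_1>0$. This event has positive probability. The indicators in the first $m$ columns are now equal to one. The polynomials $(x-\nu_j)^{m-1}$, $j\le m$, form a basis of the polynomials of degree less than $m$. Up to a nonzero constant, those columns can therefore be replaced by $1,x_i,\dots,x_i^{m-1}$. Hence the conditional law of $\lambda(X+A)$, given $X+A>0$, does not depend on $\nu_1,\dots,\nu_m$.

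To identify this law, replace $X$ by $X_+-\epsilon X_-$ and let $\epsilon\downarrow0$. The kernel of $X_+$ has dimension $m$, so $X_++A$ is almost surely positive definite. The conditioning thus disappears in the limit, and we obtain the following identity.

*If $X$ has simple nonzero eigenvalues, exactly $m$ of them negative, and $A/a_1\sim\mathcal{CW}_n(m)$, then*

$$\big(\lambda(X+A)\ \big|\ X+A>0\big)\ \overset{d}{=}\ \lambda(X_++A). \tag{8}$$

The identity is trivially true when $X>0$ as well. For $n=m=1$ it is the lack of memory of the exponential law. For $m=n$ it follows from the complex version of the lack-of-memory property studied by Richards [12]. For $m<n$ it is a statement about spectra only.

### 3.2. One step from a Wishart matrix

Take $\hat S=cW$ with $W\sim\mathcal{CW}_n(n)$. Its density on positive definite matrices is $Z^{-1}e^{-\operatorname{tr}\hat S/c}$, with $Z$ the normalizing constant. Write $B=VV^\dagger$ with $V=\sqrt{a_2}\,G_2$, and let $\hat X=\hat S-B$. By the definition of $c$, the joint density of $(\hat X,V)$ is

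$$Z^{-1}(\pi a_2)^{-nm}\,e^{-\operatorname{tr}\hat X/c}\,e^{-\operatorname{tr}VV^\dagger/a_1}\,\mathbf 1(\hat X+VV^\dagger>0). \tag{9}$$

Thus, given $\hat X$, the matrix $\hat S$ is distributed as $\hat X+A$ conditioned to be positive definite.

Let $q$ be the number of negative eigenvalues of $\hat X$. If $q\in\{0,m\}$, then by (8) the spectra of $\hat S$ and of its successor $\hat X_++A$ have the same conditional law given $\hat X$. Both matrices are unitarily invariant, so their laws satisfy

$$d_{\rm TV}\big(\hat S,\ (\hat S-B)_++A\big)\le\varepsilon:=\mathrm P(0<q<m). \tag{10}$$

### 3.3. Exact solution for one degree of freedom

For $m=1$ we have $\varepsilon=0$. Hence $(\hat S-B)_+$ is stationary, and uniqueness gives our first main result.

*For $n_1=n_2=1$, $a_1<a_2$ and every $n\ge1$,*

$$S\overset d=cW,\qquad Q\overset d=(cW-a_2W_2)_+ , \tag{11}$$

*where $W\sim\mathcal{CW}_n(n)$ is independent of $W_2$.*

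So the stationary matrix is itself the positive part of a difference of two Wishart matrices.

We now compute its eigenvalue density. Integrating (9) over $V$ shows that $\nu=\lambda(\hat X)$ has density

$$\mathcal N\,\Delta^2(\nu)\,e^{-\sum_i\nu_i/c}\,\mathrm P(\operatorname{diag}\nu+A>0),\qquad \mathcal N=\frac{\rho^n}{c^{n^2}\prod_{j=1}^{n}\Gamma^2(j)} .$$

The probability is one if $\nu_1>0$, and zero if $\nu_2<0$. Suppose that $\nu_1=-\xi<0<\nu_2$, and write $A=a_1vv^\dagger$. Positivity is then equivalent to positivity of the determinant, that is, to

$$a_1|v_1|^2>\xi\Big(1+a_1\sum_{i\ge2}|v_i|^2/\nu_i\Big).$$

This has probability $e^{-\xi/a_1}\prod_{i\ge2}\nu_i/(\nu_i+\xi)$. The density in this region is consequently

$$\mathcal N\,\Delta(0,\nu_2,\dots,\nu_n)\,\Delta(-\xi,\nu_2,\dots,\nu_n)\,e^{-\xi/a_2}\,e^{-\sum_{i\ge2}\nu_i/c}. \tag{12}$$

We integrate over $\xi$ inside the second Vandermonde determinant. Take as reference measure, in each coordinate, Lebesgue measure on $(0,\infty)$ plus a unit mass at zero. The ordered eigenvalues of $Q$ then have density

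$$\mathcal P(x)=\mathcal N\,\Delta(x)\det[f_j(x_k)]_{j,k=1}^n,\qquad f_j(x)=\begin{cases}x^{j-1}e^{-x/c},&x>0,\\ (-1)^{j-1}\Gamma(j)\,a_2^{\,j},&x=0.\end{cases} \tag{13}$$

## 4. Correlation functions, positivity and departures

We continue with $n_1=n_2=1$. Equation (13) defines a biorthogonal ensemble, so its correlation functions are determinants [13]. In terms of Laguerre polynomials, we use the basis $p_j(x)=c^{-1/2}L_j(x/c)$, $0\le j<n$. The corresponding combinations of the $f_j$ are $g_j(x)=p_j(x)e^{-x/c}$ for $x>0$, with

$$g_j(0)=\int_0^\infty p_j(-\xi)e^{-\xi/a_2}d\xi=c^{-1/2}a_2\rho^{-j}.$$

The matrix $h_{jk}=\int p_jg_k$ is a rank-one perturbation of the identity:

$$h_{jk}=\delta_{jk}+(1-\rho)\rho^{-k-1},\qquad (h^{-1})_{kj}=\delta_{kj}-(1-\rho)\rho^{n-1-j}.$$

The correlation kernel is $\sum_{j,k}p_j(x)(h^{-1})_{kj}g_k(x')$. Using $\sum_{k<n}L_k=L^{(1)}_{n-1}$, we conclude that the positive eigenvalues of $Q$ have correlation functions $\det[\mathcal K(x_i,x_j)]$, where

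$$\mathcal K(x,x')=\frac{e^{-x'/c}}{c}\sum_{j=0}^{n-1}L_j\Big(\frac xc\Big)\left[L_j\Big(\frac{x'}c\Big)-(1-\rho)\rho^{n-1-j}L^{(1)}_{n-1}\Big(\frac{x'}c\Big)\right]. \tag{14}$$

On positive definite matrices, the density of $Q$ is $\rho^n$ times that of $cW$. Translating by $x\mathbb 1_n$, with $x\ge0$, gives

$$\mathrm P(Q>x\mathbb 1_n)=\rho^ne^{-nx/c}. \tag{15}$$

For $n=1$ this is the classical M/M/1 waiting-time law. In general, $Q$ is positive definite with probability $\rho^n$ and otherwise has rank $n-1$.

Since $S=Q+A$ is a sum of independent matrices, (11) also gives, for every matrix $\Theta\ge0$,

$$\langle e^{-\operatorname{tr}\Theta Q}\rangle=\frac{\det(\mathbb 1_n+a_1\Theta)}{\det(\mathbb 1_n+c\Theta)^n},\qquad \langle Q\rangle=(nc-a_1)\mathbb 1_n . \tag{16}$$

As a check, stationarity requires $\langle\operatorname{tr}X_-^2\rangle=\langle\operatorname{tr}H^2\rangle-2\gamma\langle\operatorname{tr}Q\rangle$. For $n=2$, $a_1=1/2$ and $a_2=1$, the right side is $11/2-3=5/2$. By (12), the left side is $\frac14\iint\xi^2\nu(\nu+\xi)e^{-\xi-\nu}d\xi\,d\nu=5/2$.

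Burke's output theorem [14] also has a counterpart, which we obtain by Reich's reversibility argument [15]. By (8) and (9), the transition $\lambda(X_k)\to\lambda(S_{k+1})$ is the time reversal of $\lambda(S_k)\to\lambda(X_k)$. The stationary sequence

$$\lambda(S_1),\ \lambda(X_1),\ \dots,\ \lambda(X_K),\ \lambda(S_{K+1})$$

therefore has the same law when read backwards. Reversal exchanges the variables $\operatorname{tr}B_k=\operatorname{tr}S_k-\operatorname{tr}X_k$ with the interdeparture times

$$T_k=\operatorname{tr}S_{k+1}-\operatorname{tr}X_k=\operatorname{tr}(X_k)_-+\operatorname{tr}A_{k+1}.$$

*Hence, in the stationary state, $T_1,\dots,T_K$ are independent gamma variables with shape $n$ and scale $a_2$, jointly independent of $\lambda(S_{K+1})$.*

## 5. Threshold for equal degrees of freedom

For $m>1$ the error $\varepsilon$ in (10) is nonzero, but it can be very small. We prove the following result, in which $\hat S=cW$ is as in section 3.2 and does not depend on $m$.

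*Fix $a_1<a_2$, let $n_1=n_2=m$, and put*

$$\kappa_c=\frac{\sqrt{a_2}-\sqrt{a_1}}{\sqrt{a_2}+\sqrt{a_1}} .$$

*For each $0<\kappa<\kappa_c$ there are $C,b>0$ such that*

$$d_{\rm TV}(S,\hat S)\le Ce^{-bn}\qquad\text{whenever }1\le m\le\kappa n. \tag{17}$$

*If instead $n\to\infty$ and $m/n\to\kappa\in(\kappa_c,\infty)$, then*

$$d_{\rm TV}(S,\hat S)\to1 . \tag{18}$$

Below the threshold, $S$ therefore has all the limiting local statistics of the square Laguerre unitary ensemble, in the bulk and at both edges. Since $Q\overset d=(S-B)_+$, the bound (17) also holds between $Q$ and $(cW-a_2W_2)_+$.

### 5.1. Number of negative eigenvalues

Let $m\le n$. The number $q$ equals the number of eigenvalues of $a_2G_2^\dagger W^{-1}G_2$ that exceed $c$. Write $G_2=OR^{1/2}$, where $O$ is an isometry and $R\sim\mathcal{CW}_m(n)$. By the Schur complement property of Wishart matrices, $\widetilde W=(O^\dagger W^{-1}O)^{-1}$ has law $\mathcal{CW}_m(m)$ and is independent of $G_2$. Therefore

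$$\mathrm P(q=m)=\mathrm P(a_2R-c\widetilde W>0).$$

This is the positivity probability $\mathrm P^+$ of [10], in dimension $m$.

More generally, let $\tau_1,\dots,\tau_m$ be the eigenvalues of $(R+\widetilde W)^{-1}\widetilde W$. Since $a_2/(a_2+c)=1-\rho$,

$$q=\#\{i:\tau_i<1-\rho\}. \tag{19}$$

The $\tau_i$ have the Jacobi density proportional to $\Delta^2(\tau)\prod_i(1-\tau_i)^{n-m}$. They are distributed as the squared singular values of an $m\times m$ corner of a Haar unitary matrix of dimension $n+m$.

We use two known facts.

- If $m/n\to\kappa\in(0,1)$, the empirical measure of the $\tau_i$ converges in probability to a law with support $[0,\tau_*]$, where $\tau_*=4\kappa/(1+\kappa)^2$. Moreover, $\max_i\tau_i\to\tau_*$ in probability [16, 17].
- A function of that Haar matrix which is 1-Lipschitz in the Hilbert–Schmidt norm exceeds its mean by $u$ with probability at most $e^{-b(n+m)u^2}$ [18]. This applies to $\max_i\sqrt{\tau_i}$.

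For $0<\kappa<1$, the difference $\tau_*-(1-\rho)$ has the same sign as $\kappa-\kappa_c$.

### 5.2. Below the threshold

The inequality $a_2G_2^\dagger W^{-1}G_2>c\mathbb 1_m$ passes to principal submatrices, so $\mathrm P(q<m)$ is nondecreasing in $m$. Applying the two facts at $m=\lfloor\kappa n\rfloor$ gives

$$\varepsilon\le Ce^{-3bn}\qquad(1\le m\le\kappa n).$$

Start the recursion with $S_1=\hat S$. Markov transitions contract total variation, so (10) gives $d_{\rm TV}(S_{K+2},\hat S)\le(K+1)\varepsilon$.

On the other hand, $\langle\operatorname{tr}Q_1^2\rangle\le\langle\operatorname{tr}\hat S^2\rangle=2c^2n^3$. Thus (4) couples $\lambda(Q_{K+1})$ with $\lambda(Q)$. Adding the same $A$ to the two diagonal matrices does not increase the $\ell^1$ distance between their spectra. The bound (4) therefore also holds for $\lambda(S_{K+2})$ and $\lambda(S)$.

Choose $K=\lceil e^{2bn}\rceil$. Combining the two couplings and using Markov's inequality, we obtain

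$$\mathrm P\big(\|\lambda(S)-\lambda(\hat S)\|_1>e^{-bn}\big)\le Cn^3e^{-bn}. \tag{20}$$

Appendix B shows that one further step converts (20) into the total variation bound (17).

### 5.3. Above the threshold

We use the Marchenko–Pastur theorem in the form given in [19]. Write $s(z)=\int(x-z)^{-1}\mu(dx)$ for the Stieltjes transform of a measure $\mu$. Suppose that $Y$ is Hermitian, and that $Y/n$ has a nonrandom limiting spectral law with transform $s_Y$. Let $W'\sim\mathcal{CW}_n(m)$ be independent of $Y$, with $m/n\to\kappa$. For real $a$, the matrix $(Y+aW')/n$ then has a nonrandom limiting law, determined by

$$s(z)=s_Y\Big(z-\frac{\kappa a}{1+as(z)}\Big),\qquad \operatorname{Im}z>0. \tag{21}$$

Let $\kappa>\kappa_c$, and pass to any subsequence along which $\mu_n$ converges to a nonrandom $\mu$, with transform $s_Q$. Then $S/n$ also has a nonrandom limiting law. To prove (18), it suffices to show that this law differs from the limit for $\hat S/n$, because a linear statistic then separates the two matrices.

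Suppose that the limits agree. Their common transform satisfies $z=-1/[s(1+cs)]$, and it takes every positive value on the negative axis. Letting $z$ approach that axis in (21), we get

$$s_Q(\omega(s))=s,\qquad \omega(s)=-\frac1{s(1+cs)}-\frac{\kappa a_1}{1+a_1s},\qquad s>0.$$

As $s\to\infty$, we have $\omega(s)\uparrow0$ and $-s\,\omega(s)\to\kappa$. Hence $\mu(\{0\})=\kappa$. This is impossible for $\kappa>1$. For $\kappa=1$ it forces $-s\,\omega(s)\equiv1$, that is, $c=a_1$, which is false.

It remains to treat $\kappa_c<\kappa<1$. By (21), the matrices $(S-B)/n$ and $\hat X/n$ have the same limiting law $\chi$. Since $(S-B)_+\overset d=Q$, we have $\chi((-\infty,0])=\kappa$. The transform of $\chi$ satisfies

$$-zs=\frac1{1+cs}+\frac{\kappa a_2s}{1-a_2s}.$$

An atom at zero would make $s\to\infty$ as $z\to0$ along the imaginary axis, and the equation would give it mass $-\kappa$. So there is no such atom, and $q/m\to1$ in probability. This contradicts (19), because $\tau_*>1-\rho$. Equation (18) follows.

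## 6. Asymptotic spectral density for fixed degrees of freedom

We now fix arbitrary $n_1,n_2,a_1,a_2$ with $\gamma>0$, and let $n\to\infty$.

### 6.1. Equation for the Stieltjes transform

Pass to a subsequence along which $\mu_n$ converges to a nonrandom $\mu$, with transform $s$. Let $X=Q+H$ and $Q'=X_+$, so that $Q'\overset d=Q$. Write $H=GJG^\dagger$, with $G=[G_1\ G_2]$ and $J=\operatorname{diag}(a_1\mathbb 1_{n_1},-a_2\mathbb 1_{n_2})$. For $z\notin[0,\infty)$, define

$$F_n(z)=\frac{\det(X/n-z)}{\det(Q/n-z)}=\det\Big(\mathbb 1_N+\tfrac1nJG^\dagger(Q/n-z)^{-1}G\Big).$$

Given $Q$, the matrix $n^{-1}G^\dagger(Q/n-z)^{-1}G$ has mean $n^{-1}\operatorname{tr}(Q/n-z)^{-1}\mathbb 1_N$, and its entries have variance $O(1/n)$. Therefore, in probability,

$$F_n(z)\to F(z)=(1+a_1s(z))^{n_1}(1-a_2s(z))^{n_2}.$$

The convergence is locally uniform, since the functions are analytic and locally bounded in terms of the tight variables $\|G\|^2/n$.

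Let $y_1,\dots,y_{n_2}\ge0$ be the $n_2$ largest eigenvalues of $X_-/n$. They are at most $\|B\|/n$, and hence bounded in $L^2$. The zeros of $F_n$ are exactly the nonzero numbers $-y_j$, counted with multiplicity.

The transform $s$ is nonreal off the real axis, and it satisfies $s>0$ and $s'>0$ on the negative axis. Thus $F$ has at most one zero. If it exists, call it $-y$; its multiplicity is $n_2$. Otherwise put $y=0$. In both cases, Hurwitz's theorem shows that every $y_j$ converges to $y$ in probability.

Stationarity of the trace gives $\langle\operatorname{tr}X_-\rangle=n\gamma$. This fixes

$$y=\gamma/n_2=a_2-ra_1,\qquad r:=n_1/n_2 .$$

Replacing the negative eigenvalues by zero gives

$$\frac{\det(Q'/n-z)}{\det(Q/n-z)}=F_n(z)\prod_{j=1}^{n_2}\Big(1+\frac{y_j}z\Big)^{-1}\ \longrightarrow\ F(z)\Big(1+\frac yz\Big)^{-n_2}. \tag{22}$$

For $\operatorname{Im}z>0$, the logarithmic derivative of the left side is

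$$\operatorname{tr}(Q/n-z)^{-1}-\operatorname{tr}(Q'/n-z)^{-1}.$$

It has mean zero by stationarity. It is bounded by $2(n_1+2n_2)/\operatorname{Im}z$, because $Q'-Q$ has rank at most $n_1+2n_2$. The nonrandom limit in (22), which has no zeros in the upper half-plane, thus has vanishing logarithmic derivative. Its value at $i\infty$ is one, so

$$(1+a_1s)^{n_1}(1-a_2s)^{n_2}=\Big(1+\frac yz\Big)^{n_2}. \tag{23}$$

The left side has derivative $-\gamma\ne0$ at $s=0$. Equation (23) therefore determines $s$ near $i\infty$, and hence determines $\mu$. All subsequences have the same limit.

### 6.2. Explicit density

We invert (23) by the trigonometric parametrization familiar from Fuss–Catalan laws [20]. Put

$$w=\frac{a_2(1+a_1s)}{a_1+a_2},\qquad t_0=\frac{a_1a_2^r}{(a_1+a_2)^{r+1}},\qquad t_*=\frac{r^r}{(r+1)^{r+1}}.$$

Here $t_*$ is the maximum of $u^r(1-u)$ on $(0,1)$, and $t_0<t_*$ because $y\neq0$. For $\operatorname{Im}z>0$ we have $\operatorname{Im}w>0$. By continuity from $i\infty$, (23) becomes

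$$r\log w+\log(1-w)=\log t_0+\log(1+y/z),$$

with principal logarithms.

As $z\to x>0$, the value $w$ stays bounded and away from $0$ and $1$. Every limit point satisfies

$$r\arg w=-\arg(1-w),\qquad |w|^r|1-w|=t_0(1+y/x).$$

A real limit point must lie in $(0,1)$, which requires $t_0(1+y/x)\le t_*$. For a nonreal one, the triangle with vertices $0,1,w$ has angles $\phi$ at $0$ and $r\phi$ at $1$, with $0<\phi<\pi/(r+1)$. The sine rule gives

$$w=\frac{\sin r\phi}{\sin(r+1)\phi}e^{i\phi},\qquad t_0\Big(1+\frac yx\Big)=t(\phi):=\frac{\sin\phi\,\sin^r r\phi}{\sin^{r+1}(r+1)\phi}.$$

The function $w^r(1-w)$ has no nonreal critical point, so $t'(\phi)\neq0$. Thus $t(\phi)$ increases strictly from $t_*$ to $\infty$. This determines the boundary value of $\operatorname{Im}s$ at each $x>0$, and $s$ is locally bounded there. There is no atom at zero, since $|s(z)|=O(|z|^{-1/(r+1)})$. Stieltjes inversion yields our last result.

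*For fixed $n_1,n_2,a_1,a_2$ with $n_1a_1<n_2a_2$, the empirical spectral measure of $Q/n$ converges weakly in probability. The limit is supported on $[0,\,yt_0/(t_*-t_0)]$, with density given by*

$$x=\frac{yt_0}{t(\phi)-t_0},\qquad \hat p(x)=\frac{a_1+a_2}{\pi a_1a_2}\,\frac{\sin\phi\,\sin r\phi}{\sin(r+1)\phi},\qquad 0<\phi<\frac\pi{r+1}. \tag{24}$$

Letting $\phi\uparrow\pi/(r+1)$ shows that $\hat p(x)$ is asymptotic to a positive multiple of $x^{-n_2/(n_1+n_2)}$ as $x\downarrow0$. For $n_1=n_2$, (24) reduces to the Marchenko–Pastur density $(2\pi c)^{-1}\sqrt{4c/x-1}$. This agrees with (11) and (17), which were derived by a different method.

## 7. Summary and conclusion

We studied Lindley's recursion driven by a weighted difference of two complex Wishart matrices. For one degree of freedom on each side, we obtained the stationary law, its correlation functions and a Burke property in every dimension. For equal degrees of freedom and fixed weights, we located the threshold in $m/n$ up to which the sojourn matrix remains asymptotically $cW$. For arbitrary fixed degrees of freedom, we derived the limiting spectral density, whose exponent at the origin depends only on $n_1/n_2$.

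We have not determined the finite-dimensional law for $(n_1,n_2)\neq(1,1)$, the behaviour at $m/n\to\kappa_c$, or the limiting density above the threshold.

## Appendix A. Existence, convergence and concentration

For an ordered vector $x\ge0$, set $\Psi_H(x)=\lambda\big((\operatorname{diag}x+H)_+\big)$. By unitary invariance, iterating independent copies of this map gives the spectral chain of (1). Weyl's monotonicity principle shows that $\Psi_H$ is increasing in the coordinatewise order. Lidskii's inequality [21] gives

$$\|\Psi_H(x)-\Psi_{H'}(x')\|_1\le\|x-x'\|_1+\operatorname{tr}|H-H'| . \tag{A.1}$$

**Existence.** By invariance, $\langle e^{\theta H}\rangle=\varphi(\theta)\mathbb 1_n$ for small $\theta>0$. Since $H$ has rank at most $N$,

$$\varphi(\theta)\le1-\theta\gamma+\frac{\theta^2N}{2n}\big\langle\|H\|^2e^{\theta\|H\|}\big\rangle . \tag{A.2}$$

Thus $\varphi(\theta)<1$ for sufficiently small $\theta>0$. Truncation changes at most $n_2$ eigenvalues. The Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}e^Ye^{Y'}$ therefore gives

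$$\langle\operatorname{tr}e^{\theta Q_k}\rangle\le\varphi(\theta)\langle\operatorname{tr}e^{\theta Q_{k-1}}\rangle+n_2 .$$

Starting from $Q_0=0$, we get

$$\sup_k\,\langle\operatorname{tr}e^{\theta Q_k}\rangle\le n+\frac{n_2}{1-\varphi(\theta)} . \tag{A.3}$$

We now use Loynes's backward construction [22]. The vectors $\Psi_{H_1}\circ\dots\circ\Psi_{H_k}(0)$ increase with $k$. Their limit is finite and obeys the bound (A.3), and its law is stationary by (A.1). Attaching independent Haar eigenvectors produces $Q$.

**Convergence.** Run two spectral chains with the same increments, from $x_0=0$ and from an independent $x_0'\ge0$ with finite second moment. Then $x_k\le x_k'$. Let $\xi_k$ and $\xi_k'$ be the vectors of negative parts removed from the ordered eigenvalues at step $k$. Coordinatewise, $0\le\xi_k'\le\xi_k\le\|H_k\|$.

Put $D_k=\|x_k'-x_k\|_1$. Taking traces gives

$$D_k=D_{k-1}-\|\xi_k-\xi_k'\|_1 . \tag{A.4}$$

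Next we square the recursion, as in Kingman's bound [23]. With $E_k=\langle\|x_k'\|_2^2-\|x_k\|_2^2\rangle\ge0$, the identity $\langle H\rangle=-\gamma\mathbb 1_n$ gives

$$E_k=E_{k-1}-2\gamma\langle D_{k-1}\rangle+\big\langle\|\xi_k\|_2^2-\|\xi_k'\|_2^2\big\rangle .$$

By (A.4), the variable in the last bracket is at most $2\|H_k\|(D_{k-1}-D_k)$, and $D_k$ is nonincreasing. Summing over $k\le K$ yields

$$2\gamma K\langle D_K\rangle\le\big\langle\|x_0'\|_2^2\big\rangle+2\big\langle\max_{k\le K}\|H_k\|\big\rangle\big\langle\|x_0'\|_1\big\rangle . \tag{A.5}$$

For fixed parameters the expected maximum is $O(\log K)$, so $\langle D_K\rangle\to0$. Every deterministic initial spectrum therefore has the same limiting law as the zero spectrum. This proves convergence and uniqueness.

**Uniform estimates.** Under (2), the standard Gaussian norm bound reads $\mathrm P(\|G_j\|>C\sqrt n+u)\le e^{-u^2}$. For small $b$, it implies

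$$\big\langle\|H\|^2e^{b\|H\|/n}\big\rangle\le Cn^2,\qquad \big\langle\max_{k\le K}\|H_k\|\big\rangle\le C(n+\log K).$$

For $b$ small enough, (A.2) gives $1-\varphi(b/n)\ge bN/(2C_0n)$, and (A.3) proves (3). In particular, $\langle\operatorname{tr}Q^2\rangle\le Cn^3$.

Apply (A.5) once with $x_0'=\lambda(Q_0)$ and once with $x_0'=\lambda(Q)$, using the same increments. Since $\|x\|_1\le\sqrt n\|x\|_2$, the triangle inequality proves (4).

Finally, for the chain started from zero, $n^{-1}\sum_if(x_{K,i}/n)$ is a function of $NK$ independent Gaussian columns. By (A.1), resampling one column changes it by $O(1/n)$ in $L^2$. The Efron–Stein inequality bounds its variance by $CNK/n^2$. Together with (4), this bounds the left side of (5) by

$$C\left(\frac{n+\log K}{NK}+\frac{\sqrt{NK}}n\right).$$

The choice $K=\lceil n^{4/3}/N\rceil$ proves (5).

## Appendix B. From close spectra to total variation

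By (20), for large $n$ we can couple $x=\lambda(\hat S)$ and $x'=\lambda(S)$ so that $\mathrm P(\|x-x'\|_1>\eta)\le\eta$, where $\eta=e^{-bn}$ with a smaller $b$.

One step of the chain $S_k$ can be performed by first subtracting a single term $a_2vv^\dagger$. By (6), this acts on spectra through the kernel

$$k(x,\nu)=a_2^{-n}\frac{\Delta(\nu)}{\Delta(x)}e^{-\sum_i(x_i-\nu_i)/a_2}\,\mathbf 1(\nu\prec x).$$

The rest of the step is another Markov transition. Stationarity of $S$ and (10) therefore give

$$d_{\rm TV}(S,\hat S)\le\varepsilon+\big\langle d_{\rm TV}\big(k(x,\cdot),k(x',\cdot)\big)\big\rangle . \tag{B.1}$$

Consider the event on which $\|x-x'\|_1\le\eta$, all gaps of $x$ exceed $\eta^{1/4}$, and $x_n\le\eta^{-1/4}$. Its complement has probability at most $Cn^2\eta^{1/4}$. For the last condition, this follows from $\langle\operatorname{tr}\hat S\rangle=cn^2$. For the gaps, the one-point function of the Laguerre ensemble is at most $n/c$, because $|L_j(u)|e^{-u/2}\le1$ for $u\ge0$. Its two-point function is at most the product of the one-point functions.

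On this event, $\Delta(x')/\Delta(x)\le(1+\eta^{3/4})^{n^2}$. Hence

$$k(x',\nu)\ge(1-Cn^2\eta^{3/4})\,k(x,\nu)\qquad\text{whenever }\nu\prec x'. \tag{B.2}$$

It remains to bound the probability, under $k(x,\cdot)$, that $\nu\not\prec x'$. In that case some $x_j$ is within $\eta$ of $\nu_j$ or $\nu_{j+1}$. Evaluating the characteristic polynomial of $\operatorname{diag}x-a_2vv^\dagger$ at $x_j$ gives

$$a_2|v_j|^2=(x_j-\nu_1)\prod_{i=2}^{j}\frac{x_j-\nu_i}{x_j-x_{i-1}}\prod_{i>j}\frac{\nu_i-x_j}{x_i-x_j}.$$

Every fraction is at most one, by interlacing. Moreover, either one of the fractions is at most $\eta^{3/4}$, or $j=1$ and the first factor is at most $\eta$. The first factor never exceeds $x_n+a_2\|v\|^2$. Consequently,

$$a_2\|v\|^2>\eta^{-1/4}\qquad\text{or}\qquad \min_j a_2|v_j|^2\le2\eta^{1/2}.$$

These events have total probability at most $Cn\eta^{1/4}$. With (B.1) and (B.2), we obtain $d_{\rm TV}(S,\hat S)\le\varepsilon+Cn^2\eta^{1/4}$, which proves (17).

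## References

[1] Rider B and Valkó B 2016 Matrix Dufresne identities *Int. Math. Res. Not.* **2016** 174 (arXiv:1409.1954)

[2] O'Connell N 2021 Interacting diffusions on positive definite matrices *Probab. Theory Relat. Fields* **180** 679

[3] Gautié T, Bouchaud J-P and Le Doussal P 2021 Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential *J. Phys. A* **54** 255201

[4] Arista J, Bisi E and O'Connell N 2021 Matsumoto–Yor and Dufresne type theorems for a random walk on positive definite matrices, arXiv:2112.12558

[5] Kołodziejek B and Szpojankowski K 2026 On the empirical spectral distribution of matrix perpetuities, arXiv:2605.31054

[6] Lindley D V 1952 The theory of queues with a single server *Proc. Camb. Phil. Soc.* **48** 277

[7] Baryshnikov Yu 2001 GUEs and queues *Probab. Theory Relat. Fields* **119** 256

[8] O'Connell N 2003 Random matrices, non-colliding processes and queues *Séminaire de Probabilités XXXVI* (Lecture Notes in Math. 1801) p 165

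[9] Cygan W and Kloas J 2018 On recurrence of the multidimensional Lindley process *Electron. Commun. Probab.* **23** no. 4

[10] Kumar S and Sai Charan S 2020 Spectral statistics for the difference of two Wishart matrices *J. Phys. A* **53** 505202 (arXiv:2011.07362)

[11] Kuijlaars A B J 2016 Transformations of polynomial ensembles *Contemp. Math.* **661** 253 (arXiv:1501.05506)

[12] Richards D St P 1981 A characterization of a matric-variate exponential distribution *Aust. J. Stat.* **23** 238

[13] Borodin A 1998 Biorthogonal ensembles *Nucl. Phys. B* **536** 704

[14] Burke P J 1956 The output of a queuing system *Oper. Res.* **4** 699

[15] Reich E 1957 Waiting times when queues are in tandem *Ann. Math. Stat.* **28** 768

[16] Wachter K W 1980 The limiting empirical measure of multiple discriminant ratios *Ann. Stat.* **8** 937

[17] Collins B 2005 Product of random projections, Jacobi ensembles and universality problems arising from free probability *Probab. Theory Relat. Fields* **133** 315

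[18] Meckes E S and Meckes M W 2013 Spectral measures of powers of random matrices *Electron. Commun. Probab.* **18** no. 78

[19] Silverstein J W and Bai Z D 1995 On the empirical distribution of eigenvalues of a class of large dimensional random matrices *J. Multivar. Anal.* **54** 175

[20] Neuschel T 2014 Plancherel–Rotach formulae for average characteristic polynomials of products of Ginibre random matrices and the Fuss–Catalan distribution *Random Matrices Theory Appl.* **3** 1450003

[21] Bhatia R 1997 *Matrix Analysis* (New York: Springer)

[22] Loynes R M 1962 The stability of a queue with non-independent inter-arrival and service times *Proc. Camb. Phil. Soc.* **58** 497

[23] Kingman J F C 1962 Some inequalities for the queue GI/G/1 *Biometrika* **49** 315
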